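# Convergence Rate Analysis of LION in an Unknown Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign update ties LION to a coordinate system. If the objective is smooth in the $\ell_\infty$ norm of these coordinates, sign methods reduce the gradient $\ell_1$ norm at a dimension-free rate $\mathcal O(K^{-1/4})$, whereas SGD loses a power of the dimension $d$. This gap is usually attributed to the rotation invariance of SGD. We prove that the right geometry can be learned during a single run on a nonconvex objective. Given $M$ candidate norms, one of which describes the smoothness and the noise, our algorithm attains the rate of steepest descent in that norm, up to a logarithmic factor and an additive warm-up proportional to $\ln M$. In particular, a rotation-invariant algorithm attains the dimension-free rate of sign methods, up to $\ln^{1/4}d$, after polynomially many steps. Under the standard coordinate-wise assumptions, this can be done in polynomial time. The main tool is a Gaussian step with a slightly biased sign, which turns the choice of a geometry into online linear optimization. We also show that neither the randomness nor the warm-up can be removed.

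## 1. Introduction

Every optimizer for deep networks comes with a geometry. SGD measures its steps in the Euclidean norm, sign methods use the $\ell_\infty$ norm, and Muon uses the spectral norm. The best choice for a task is usually found by trial. LION is an extreme example, since it was selected by a large search over programs [2].

Dong, Li and Lin [1] proved that, under Euclidean assumptions, LION reaches gradient $\ell_1$ norm $\mathcal O(\sqrt d K^{-1/4})$ with $K$ stochastic gradients. Since $\|\nabla f\|_2\le\|\nabla f\|_1\le\sqrt d\,\|\nabla f\|_2$, this puts LION level with SGD when gradients are dense. Their experiments show more: LION is clearly faster.

This advantage becomes provable when the assumptions are stated in the geometry of the sign update. Let $L$ be the $\ell_\infty$ smoothness constant, $\sigma$ the sum of the coordinate noise levels, and $\Delta$ the initial gap. Minibatch sign descent, which is LION without momentum or weight decay, achieves [3, 4, 5]

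$$
\mathbb E\|\nabla f\|_1=\mathcal O\left(\Big(\frac{\sigma^2L\Delta}{K}\Big)^{1/4}+\sqrt{\frac{L\Delta}{K}}\right).\tag{1}
$$

For SGD, both terms are larger by a power of $d$ [5, 6]. Experiments also show that Adam, a close relative of sign descent, slows down when the parameter space is randomly rotated [7, 8]. These results suggest that an optimizer must be given the right coordinates to reach (1).

The same question arises for any collection of geometries. Can one run compete with the best of $M$ norms at a cost logarithmic in $M$? Trying the norms in turn costs at least $M$ steps, and covering all coordinate systems takes exponentially many norms. For convex objectives, online learning over averaged steps is a natural approach, because an average of good steps is good. This fails without convexity. The function $x_1x_2$, for instance, is flat along both axes but curved along their average.

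In this paper, we answer the question affirmatively. We combine the candidate steps with Gaussian coefficients and slightly bias the sign of the result. The expected change of the objective is then controlled by a loss that is linear in the first two moments of the candidates, and the step of the true geometry performs well under this same loss. It follows that rotation invariance costs only a polynomial warm-up and a logarithmic factor.

**Paper organization.** Section 2 gives the setting, prior work and contributions. Section 3 presents the algorithm and its convergence rates. Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in Appendix A.

## 2. Background

We consider the problem

$$
\min_{\theta\in\mathbb R^d}f(\theta),\qquad \theta^1=0,\qquad f(0)-\inf f\le\Delta,
$$

where $d\ge2$ and $f$ is differentiable, possibly nonconvex, and accessible only through stochastic gradients.

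### 2.1. Notations

We write $\|\cdot\|$ for the unknown norm in which the problem is well behaved, and $\|\cdot\|_*$ for its dual. The $\ell_p$ norms always carry a subscript. The letter $U$ denotes an orthogonal matrix, and the dual of $\|Ux\|_\infty$ is $\|Ug\|_1$. We use $K$ for the number of stochastic gradients and $n$ for the number of iterations. The projection of a scalar onto $[-\tau,\tau]$ is $\operatorname{clip}_\tau$. The symbols $\lesssim$ and $\mathcal O$ hide absolute constants, and $\tilde{\mathcal O}$ also hides logarithms.

An algorithm is *rotation invariant* if rotating the objective and its oracle rotates the law of the iterates in the same way.

### 2.2. Related Work

The rate (1) goes back to Bernstein et al. [3], and Balles et al. [4] identified the role of $\ell_\infty$ smoothness. Jiang et al. [6] proved a dimension-dependent separation between AdaGrad and SGD. Tao et al. proved one between sign descent and SGD [5], and one between Muon and SGD with momentum [9]. These lower bounds concern specific update rules. Lower bounds for all rotation-invariant algorithms are classical in sparse learning [10].

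The closest positive results learn a preconditioner for convex objectives, by cutting planes [11] or by online learning [12]. For nonconvex objectives, Cutkosky et al. [13] reduce optimization to online linear optimization. Their losses are linear in the step alone, and their guarantee needs all steps to be short in a known norm. Our steps can be long in the true norm, so our losses also involve second moments.

Several ingredients have earlier sources. Gaussian sampling from a moment matrix, with a logarithmic loss from truncation, is a standard way to round semidefinite relaxations [14]. Our main identity uses Gaussian integration by parts, in the spirit of Bismut's formula [15] and Gaussian smoothing [16]. The online learners are Prod [17] and online gradient descent [18]. The lower bounds use the constant-gradient oracle of Chewi et al. [19] and the rare-event noise of Arjevani et al. [20].

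### 2.3. Contributions

Our main result, Theorem 3, finds a point with $\mathbb E\|\nabla f\|_*\le\epsilon$ using

$$
\mathcal O\left(\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big(\frac{L\Delta\ln D}{\epsilon^2}+W\Big)\right)\tag{2}
$$

stochastic gradients. Here $D$ bounds the distortion of the candidate norms, and the warm-up $W$ is proportional to $\ln M$ and independent of $\epsilon$. Apart from $\ln D$, the leading term cannot be improved in general, even for a known Euclidean norm [20].

Applied to all coordinate systems, the theorem gives a rotation-invariant algorithm with the rate (1), up to logarithms and a lower-order term (Corollary 4). Hence no polynomial separation between sign methods and all rotation-invariant methods can persist beyond a polynomial horizon. We obtain polynomial-time versions for unknown preconditioners and for unknown layerwise learning rates (Theorem 5). Finally, we show that deterministic gradient methods cannot achieve this, and that a warm-up of order $d$ is necessary (Theorems 7 and 8).

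## 3. Convergence Rate Analysis

We make three assumptions. The bounds $L,\sigma,\Delta$ are known, but the norm is not.

**Assumption 1** (Smoothness). For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$.

**Assumption 2** (Unbiased oracle). Each oracle call at $\theta$ uses fresh randomness and has mean $\nabla f(\theta)$.

**Assumption 3** (Bounded noise). The average $g$ of $b$ calls at $\theta$ satisfies $\mathbb E\|g-\nabla f(\theta)\|_*^2\le\sigma^2/b$.

For the norm $\|Ux\|_\infty$, Minkowski's inequality shows that Assumption 3 holds whenever the standard deviations of a single call, in the coordinates given by $U$, sum to at most $\sigma$. The Euclidean assumptions of [1], with constants $L_2$ and $\sigma_2$, give $L=dL_2$ and $\sigma=\sqrt d\,\sigma_2$.

The algorithm moves along the columns of a matrix $B=B(g)\in\mathbb R^{d\times r}$, which we call a *frame*. The frame *fits* the norm with parameters $D\ge3$ and $\omega\ge1$ if, for all $g$ and $z$, and for $\xi\sim N(0,I_r)$,

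$$
\|Bz\|\le\|z\|_2,\qquad \mathbb E\|B\xi\|^2\le\omega^2,\qquad \|g\|_*\le D\|B^\top g\|_2 .\tag{3}
$$

The main example is $B=I$. It fits every norm with $\|x\|_2/D\le\|x\|\le\|x\|_2$, with $\omega=\sqrt d$.

Fix an accuracy $\epsilon$ and a radius $R\ge D$. With $\zeta\sim N(0,1)$, set

$$
\delta=\frac{\epsilon}{18},\qquad A=2\sqrt{\ln R},\qquad a=\frac{\mathbb P(|\zeta|\le A)}{A},\qquad \eta=\frac{a\delta}{L}.
$$

Then $A\ge2$ and $1/(2A)\le a\le 1/A$. Every minibatch has size $b=\max\{1,\lceil\sigma^2/\delta^2\rceil\}$. The algorithm calls an online learner, which proposes pairs $(m,C)$ with $C\succeq mm^\top$ and $\operatorname{tr}C\le R^2$.

> **Algorithm 1 (Gaussian mixing).** For $k=1,\dots,n$:
>
> 1. Compute a minibatch gradient $g$ at $\theta^k$. Set $B=B(g)$ and $v=B^\top g$.
> 2. If $\|v\|_2>4D\delta$, set $\theta^{k+1}=\theta^k-a\eta D\,Bv/\|v\|_2$ and start the next iteration.
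> 3. Receive $(m,C)$ from the learner. Draw independent $\zeta\sim N(0,1)$, $y\sim N(0,C-mm^\top)$ and $\xi\sim N(0,I_r)$. Set $z=\zeta m+y+\xi/\omega$.
> 4. Draw a sign $s\in\{\pm1\}$ with mean $\operatorname{clip}_1(\zeta/A)$. Set $\theta^{k+1}=\theta^k-\eta sBz$.
> 5. Draw $t\in[R^{-2},1]$ with density $1/(2t\ln R)$. Compute fresh minibatch gradients $g'$ at $\theta^k$ and $g''$ at $\theta^k+\eta tBz$.
> 6. Set $\hat H=\frac{2\omega\ln R}{a}\big(t-\frac\zeta A\big)B^\top(g''-g')\,\xi^\top$. Send the learner the linear loss
> $$\ell^k(m,C)=-\langle B^\top g',m\rangle+\operatorname{tr}(\hat HC).$$

We call iteration $k$ a *mixing iteration* if it reaches step 3. The analysis rests on the following identity, which needs no convexity.

**Lemma 1.** *Let $h:\mathbb R^r\to\mathbb R$ have a Lipschitz gradient. Let $(\zeta,z)$ be centered and jointly Gaussian, with $\mathbb E\zeta^2=1$, $\mathbb E[\zeta z]=m$ and $\mathbb E[zz^\top]=S\succ0$. Then*

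$$
\mathbb E\Big[\Big(1-\frac\zeta A\Big)h(z)\Big]=h(0)-\frac{\langle\nabla h(0),m\rangle}{A}+\operatorname{tr}(S\bar H),
\qquad
\bar H=\int_0^1\mathbb E\Big[\Big(t-\frac\zeta A\Big)\nabla^2h(tz)\Big]dt .
$$

The biased sign in step 4 produces the weight $1-\zeta/A$, up to clipping. The matrix $\bar H$ is a signed average of Hessians with total mass at most one. Although it depends on the learner's choice, it has small curvature along every direction that is short in the true norm. We can therefore treat it as an adversarial loss.

**Theorem 2.** *Suppose that Assumptions 1–3 and (3) hold. In each mixing iteration, let $c^k\in\mathbb R^r$ be determined by the history up to $g$ and satisfy*

$$
-\langle\nabla f(\theta^k),Bc^k\rangle+\delta\|Bc^k\|^2\le-\|\nabla f(\theta^k)\|_*+2\delta+\frac{\|g-\nabla f(\theta^k)\|_*^2}{\delta}.\tag{4}
$$

*Let $\mathrm{Reg}$ be the sum of $\ell^k(m,C)-\ell^k(c^k,c^kc^{k\top})$ over the mixing iterations. Then*

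$$
\frac1n\sum_{k=1}^n\mathbb E\|\nabla f(\theta^k)\|_*\le\frac{2L\Delta}{a^2\delta n}+14\delta+\frac{2\,\mathbb E\,\mathrm{Reg}}{n}.
$$

The right side is at most $\epsilon$ once $n\ge L\Delta/(a\delta)^2$ and $\mathbb E\,\mathrm{Reg}\le n\delta$. It remains to choose a learner.

### 3.1. Finitely Many Norms

Let $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(M)}$ be $M\ge2$ norms with a common fitting frame. Suppose that the frame contains their steepest directions: for every $g$ and $i$ there is $c_i$ with

$$
\|c_i\|_2\le D,\qquad \|Bc_i\|_{(i)}\le1,\qquad \langle g,Bc_i\rangle=\|g\|_{(i),*}.\tag{5}
$$

This is automatic when $B=I$. Take $R=D$. The learner keeps a probability vector $p$, initially uniform, and proposes

$$
m=\sum_ip_ic_i,\qquad C=\sum_ip_ic_ic_i^\top .
$$

It then multiplies $p_i$ by $1-\operatorname{clip}_{1/2}\big(\lambda\ell^k(c_i,c_ic_i^\top)\big)$ and renormalizes. The rate $\lambda$ is specified in Appendix A.4.

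**Theorem 3.** *Suppose that Assumptions 1–3 hold for an unknown one of the $M$ norms. Then Algorithm 1 achieves $\frac1n\sum_{k=1}^n\mathbb E\|\nabla f(\theta^k)\|_*\le\epsilon$ within the budget (2), where*

$$
W=\omega^2D^4\ln^3D\,\ln M .
$$

For the norm $\|Ux\|_\infty$, the steepest direction is $U^\top\operatorname{sign}(Ug)$, the sign update in the basis $U$. Taking a net of all bases gives the following.

**Corollary 4.** *For every $K\ge K_0=\mathcal O(d^4\ln^5d)$ there is a rotation-invariant algorithm using at most $K$ stochastic gradients with the following property. If Assumptions 1–3 hold for $\|Ux\|_\infty$, for any orthogonal $U$, then*

$$
\frac1n\sum_{k=1}^n\mathbb E\|U\nabla f(\theta^k)\|_1\lesssim\Big(\frac{\sigma^2L\Delta\ln d}{K}\Big)^{1/4}+\sqrt{\frac{L\Delta\ln d}{K}}+\frac{\sigma d^2\ln^{5/2}d}{\sqrt K}.
$$

The first two terms are those of (1), and only the lower-order third term contains a power of $d$. The case $U=I$ covers exactly the setting in which sign methods are known to beat SGD by a polynomial factor.

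### 3.2. Linearly Parametrized Norms

The learner above stores one weight per norm, which takes exponential time in Corollary 4. This can be avoided when a good step is linear in the unknown parameters.

**Theorem 5.** *Suppose that Assumptions 1–3 hold for an unknown norm of one of the following types.*

*(i) Preconditioners: $\|x\|^2=x^\top P^{-1}x$, where $I\preceq P\preceq D^2I$.*

*(ii) Layerwise learning rates: $\|x\|=\max_{l\le r}\|x_{[l]}\|_\infty/w_l$, where the $r$ blocks $x_{[l]}$ are known and $w\in[1,\bar w]^r$.*

*Then Algorithm 1, with online gradient descent as the learner, achieves $\frac1n\sum_{k=1}^n\mathbb E\|\nabla f(\theta^k)\|_*\le\epsilon$ within the budget (2), with $\ln R$ in place of $\ln D$. In case (i), $R=2D^3\sqrt d$ and $W=\tilde{\mathcal O}(d^5D^{18})$. In case (ii), $R=3\bar w\sqrt r$ and $W=\tilde{\mathcal O}(r^4\bar w^6)$.*

Each iteration consists of linear algebra and one projection onto a spectrahedron of polynomial size. In case (ii), the warm-up depends on the number of layers and not on the number of parameters. Case (i) covers the standard coordinate-wise assumptions of [3, 6], in an unknown basis.

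**Corollary 6.** *Suppose that, for some orthogonal $U$,*

$$
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac12\sum_jL_j\,[U(y-x)]_j^2,
$$

*and that each oracle call $g$ is unbiased with $\operatorname{Var}[Ug]_j\le\sigma_j^2$. Let $L=\sum_jL_j$ and $\sigma=\sum_j\sigma_j$. Then a rotation-invariant algorithm with polynomial-time iterations achieves the bound of Corollary 4, with $K_0$ and the coefficient of $\sigma/\sqrt K$ replaced by larger polynomials in $d$.*

## 4. Lower Bounds

Algorithm 1 is randomized even when the gradients are exact. This is necessary: a deterministic gradient method that does not know the basis can do little better than the rate $\sqrt{dL\Delta/K}$ of gradient descent, even over superpolynomial horizons.

**Theorem 7.** *Let $K\ge d$ and $q=\lceil2\log_2K\rceil\le d/2$. Consider a deterministic algorithm that sees exact gradients, but no function values, and produces $\theta^1=0,\theta^2,\dots,\theta^K$. There are $U$ and $f$, with gap at most $\Delta$ and satisfying Assumption 1 for $\|Ux\|_\infty$, such that*

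$$
\min_{k\le K}\|U\nabla f(\theta^k)\|_1\ge\frac{1}{4(q+1)^{3/2}}\sqrt{\frac{dL\Delta}{K}} .
$$

At $K=d^5$ and $\sigma=0$, Corollary 4 beats this bound by a factor $\sqrt d$, up to logarithms. Next, the third term of Corollary 4 must contain a power of $d$.

**Theorem 8.** *Consider any randomized algorithm that makes $K$ oracle calls and returns $\hat\theta$. There are $U$, a convex quadratic $f$ with gap at most $\Delta$, and an oracle, satisfying Assumptions 1–3 for $\|Ux\|_\infty$, such that*

$$
\mathbb E\|U\nabla f(\hat\theta)\|_1\ge\frac16\min\Big\{\sqrt{L\Delta},\ \sigma\sqrt{d/K}\Big\}.
$$

Thus the optimal warm-up for an unknown basis lies between $\Omega(d)$ and $\tilde{\mathcal O}(d^4)$ minibatches.

## 5. Conclusion

The geometry of a smooth nonconvex problem can be learned while the problem is being solved, at an additive cost logarithmic in the number of candidates. In particular, knowing the right coordinates gives sign methods a polynomial head start over the best rotation-invariant algorithm, but improves the leading term of the rate by at most $\ln^{1/4}d$.

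Our warm-up for an unknown basis is far longer than practical training runs, and we do not know its optimal exponent. It also remains open whether Corollary 4 can be achieved in polynomial time without the coordinate-wise assumptions.

## Appendix A. Proof of the Theorems

A function with a Lipschitz gradient has a bounded Hessian almost everywhere, which justifies the Gaussian integrations by parts below. In iteration $k$, we write $\mathbb E_k$ for expectation given the history up to and including $g$. We abbreviate $\nabla f=\nabla f(\theta^k)$ and $e=g-\nabla f$, so that $\mathbb E\|e\|_*^2\le\delta^2$. We often use $L\eta=a\delta$ and $\|B^\top x\|_2\le\|x\|_*$, the latter being dual to the first inequality in (3).

### A.1. Proof of Lemma 1

The identity is immediate for affine functions, so assume $h(0)=0$ and $\nabla h(0)=0$. For $t>0$, integration by parts gives

$$
\frac{d}{dt}\mathbb E\,h(tz)=t\,\mathbb E\operatorname{tr}\big(S\nabla^2h(tz)\big),
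$$

$$
\frac{d}{dt}\mathbb E[\zeta h(tz)]=\mathbb E\langle\nabla h(tz),m\rangle+t\,\mathbb E\big[\zeta\operatorname{tr}\big(S\nabla^2h(tz)\big)\big].
$$

It also gives $\mathbb E[\zeta h(tz)]=t\,\mathbb E\langle\nabla h(tz),m\rangle$. Therefore

$$
\frac{d}{dt}\left(\mathbb E\,h(tz)-\frac{\mathbb E[\zeta h(tz)]}{At}\right)=\mathbb E\Big[\Big(t-\frac\zeta A\Big)\operatorname{tr}\big(S\nabla^2h(tz)\big)\Big].
$$

The expression in parentheses on the left tends to zero as $t\to0$, since $|h(tz)|$ is at most a constant times $t^2\|z\|_2^2$. Integrating over $(0,1]$ completes the proof. ∎

### A.2. The Bounding Lemma

Write $\hat H=\hat H_1+\hat H_2$, where $\hat H_1$ is obtained by replacing $g'$ and $g''$ with the exact gradients at their query points. Let $\Lambda=\omega A^3\delta$.

**Lemma 9.** *In a mixing iteration, the following hold for every $c\in\mathbb R^r$ determined by the history up to $g$.*

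*(i)* $\ \mathbb E_kf(\theta^{k+1})-f(\theta^k)\le a\eta\,\big(\mathbb E_k\ell^k(m,C)+4\delta\big)$.

*(ii)* $\ \mathbb E_k\ell^k(c,cc^\top)\le-\langle\nabla f,Bc\rangle+\delta\|Bc\|^2$.

*(iii)* $\ \mathbb E_k(c^\top\hat H_1c)^4\lesssim(\Lambda R\,\|Bc\|\,\|c\|_2)^4$ *and* $\mathbb E_k\|\hat H_2c\|_2^2\lesssim\Lambda^2\|c\|_2^2$.

*(iv)* $\ \mathbb E_k\|\hat H\|_F^2\lesssim r\Lambda^2R^2$ *and* $\mathbb E_k\|B^\top g'\|_2^2\lesssim D^2\delta^2+\|e\|_*^2$.

*Proof.* Define

$$
h(x)=f(\theta^k+\eta Bx)-f(\theta^k)-\eta\langle\nabla f,Bx\rangle .
$$

Assumption 1 gives $|h(x)|\le\frac12L\eta^2\|Bx\|^2$ and, almost everywhere, $|c^\top\nabla^2h(x)c|\le L\eta^2\|Bc\|^2$.

Let $\bar H$ be the matrix of Lemma 1, and let $\bar H_0$ be the same integral taken over $[R^{-2},1]$. We have $\int_0^\tau\mathbb E|t-\zeta/A|\,dt\le\tau$ for $\tau\le1$. Hence

$$
|c^\top\bar Hc|,\ |c^\top\bar H_0c|\le L\eta^2\|Bc\|^2,\qquad \|\bar H-\bar H_0\|_{\rm op}\le L\eta^2R^{-2}.\tag{6}
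$$

Given $(\zeta,y,t)$, integration by parts in $\xi$ yields

$$
\mathbb E\big[\eta B^\top(g''-g')\,\xi^\top\big]=\mathbb E\big[\nabla h(tz)\,\xi^\top\big]=\frac t\omega\,\mathbb E\,\nabla^2h(tz).
$$

Averaging over $\zeta$, $y$ and the density of $t$ gives $\mathbb E_k\hat H=\bar H_0/(a\eta)$. Together with (6), this proves (ii).

For (i), put $\kappa=\operatorname{clip}_1(\zeta/A)$. Integration by parts gives $\mathbb E[\kappa\zeta]=a$, so $\mathbb E_k[sz]=am$. The pair $(\zeta,z)$ is symmetric and $\kappa$ is odd in $\zeta$, so $\mathbb E_kh(-sz)=\mathbb E_k[(1-\kappa)h(z)]$. Lemma 1, with $S=C+I/\omega^2$, now gives

$$
\mathbb E_kf(\theta^{k+1})-f(\theta^k)=-a\eta\langle\nabla f,Bm\rangle+\operatorname{tr}(C\bar H)+\frac{\operatorname{tr}\bar H}{\omega^2}+\mathbb E_k\Big[\Big(\frac\zeta A-\kappa\Big)h(z)\Big].
$$

By (3) and (6),

$$
\operatorname{tr}(C\bar H)\le\operatorname{tr}(C\bar H_0)+L\eta^2,\qquad \operatorname{tr}\bar H=\mathbb E[\xi^\top\bar H\xi]\le L\eta^2\omega^2 .
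$$

It remains to bound the clipping term, which vanishes unless $|\zeta|>A\ge2$. For such $\zeta$,

$$
\mathbb E_k\big[\|Bz\|^2\mid\zeta\big]\le2\big(\zeta^2\|m\|_2^2+\operatorname{tr}(C-mm^\top)\big)+2\le3\zeta^2R^2 .
$$

With $\varphi$ the standard normal density, direct integration gives

$$
\mathbb E\big[\zeta^2(|\zeta|-A)_+\big]=4\varphi(A)-A\,\mathbb P(|\zeta|>A)\le1.6\,R^{-2}.
$$

The clipping term is therefore at most $\frac12L\eta^2\cdot3R^2\cdot1.6R^{-2}/A\le2L\eta^2$. The three errors total at most $4L\eta^2=4a\eta\delta$, which proves (i).

For (iii) and (iv), note that $2\omega\ln R/a\le\omega A^3$. Assumption 1 and $L\eta\le\delta$ give

$$
|c^\top\hat H_1c|\le\Lambda\,\Big|t-\frac\zeta A\Big|\,\|Bc\|\,\|Bz\|\,|\langle\xi,c\rangle|,
\qquad
\|\hat H_1\|_F\le\Lambda\,\Big|t-\frac\zeta A\Big|\,\|Bz\|\,\|\xi\|_2 .
$$

We have $\mathbb E_k\|Bz\|^2\le2R^2+2$, and all fixed moments of a norm of a centered Gaussian vector are equivalent up to absolute constants. Hölder's inequality then gives the bounds on $\hat H_1$.

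Given $(\zeta,y,\xi,t)$, the noise in $g''-g'$ has mean squared dual norm at most $4\delta^2$. This gives the bound on $\hat H_2c$, and summing over a basis bounds $\|\hat H_2\|_F^2$. Finally, in a mixing iteration,

$$
\|B^\top g'\|_2\le4D\delta+\|e\|_*+\|g'-\nabla f\|_* ,
$$

which proves the last claim. ∎

### A.3. Proof of Theorem 2

First consider an iteration that ends at step 2, so that $\|v\|_2>4D\delta$. By smoothness,

$$
\frac{f(\theta^{k+1})-f(\theta^k)}{a\eta}\le-D\|v\|_2+D\|e\|_*+\frac12D^2\delta .
$$

The last term is at most $D\|v\|_2/8$. Also,

$$
D\|e\|_*\le\frac{D\|v\|_2}{4}+\frac{D\|e\|_*^2}{\|v\|_2}\le\frac{D\|v\|_2}{4}+\frac{\|e\|_*^2}{4\delta}.
$$

By (3), $D\|v\|_2\ge\|g\|_*\ge\|\nabla f\|_*-\|e\|_*$. Combining these bounds gives

$$
\frac{f(\theta^{k+1})-f(\theta^k)}{a\eta}\le-\frac12\|\nabla f\|_*+\delta+\frac{\|e\|_*^2}{\delta}.
$$

In a mixing iteration, parts (i) and (ii) of Lemma 9 together with (4) give

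$$
\frac{\mathbb E_kf(\theta^{k+1})-f(\theta^k)}{a\eta}\le-\|\nabla f\|_*+6\delta+\frac{\|e\|_*^2}{\delta}+\mathbb E_k\big[\ell^k(m,C)-\ell^k(c^k,c^kc^{k\top})\big].
$$

Taking expectations and summing over all iterations yields

$$
-\frac{\Delta}{a\eta}\le-\frac12\sum_{k=1}^n\mathbb E\|\nabla f(\theta^k)\|_*+7n\delta+\mathbb E\,\mathrm{Reg}.
$$

Substituting $a\eta=a^2\delta/L$ completes the proof. ∎

### A.4. Proof of Theorem 3

Let $\star$ index the true norm, and take $c^k=c_\star$. By (5), the left side of (4) is at most $-\|\nabla f\|_*+2\|e\|_*+\delta$. Since $2\|e\|_*\le\delta+\|e\|_*^2/\delta$, condition (4) holds.

In a mixing iteration, put $\ell_i=\ell^k(c_i,c_ic_i^\top)$ and $u_i=\operatorname{clip}_{1/2}(\lambda\ell_i)$. By linearity, the learner's loss is $\sum_ip_i\ell_i$. Compare the total unnormalized weight with the weight of $\star$, using $-u-u^2\le\ln(1-u)\le-u$ for $|u|\le1/2$. This gives

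$$
\sum_k\Big(\sum_ip_iu_i-u_\star\Big)\le\ln M+\sum_ku_\star^2 .\tag{7}
$$

To control the clipping, split $\ell_i=\alpha_i+\beta_i$ with $\alpha_i=c_i^\top\hat H_1c_i$. Let $V=\Lambda D^2$. Parts (iii) and (iv) of Lemma 9 give

$$
\mathbb E_k\alpha_i^4\lesssim V^4\|Bc_i\|^4,\qquad \mathbb E_k\beta_i^2\lesssim V^2\big(1+\|e\|_*^2/\delta^2\big).
$$

Here $\|Bc_i\|\le D$ for every $i$, while $\|Bc_\star\|\le1$. In particular,

$$
\mathbb E_ku_\star^2\lesssim\lambda^2V^2\big(1+\|e\|_*^2/\delta^2\big).
$$

The clipping error satisfies

$$
|\lambda\ell_i-u_i|\le\big(|\lambda\alpha_i|-\tfrac14\big)_++\big(|\lambda\beta_i|-\tfrac14\big)_+\le64(\lambda\alpha_i)^4+4(\lambda\beta_i)^2 .
$$

Substituting into (7), and using that $p$ is determined by the history, we obtain

$$
\mathbb E\,\mathrm{Reg}\le\frac{\ln M}{\lambda}+\mathcal O(n)\big(\lambda V^2+\lambda^3V^4D^4\big).
$$

Choose $\lambda=c_0\delta/V^2$ for a small absolute constant $c_0$. Since $V\ge D^2\delta$, we have $\lambda^2V^2D^4\le1$, and the second term is at most $n\delta/2$. The first term is at most $n\delta/2$ once

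$$
n\ge\frac{2V^2\ln M}{c_0\delta^2},
$$

and this threshold is $\mathcal O(\omega^2D^4\ln^3D\,\ln M)$. Theorem 2 now applies. The budget (2) follows from $a^{-2}\le16\ln D$ and $K\le3bn$. ∎

### A.5. Proof of Corollary 4

By the volume bound, the orthogonal group has a $1/(2\sqrt d)$-net $U_1,\dots,U_M$ in operator norm with $M\le(1+4\sqrt d)^{d^2}$. For the net point $U_i$ closest to $U$,

$$
\tfrac12\|Ux\|_\infty\le\|U_ix\|_\infty\le\tfrac32\|Ux\|_\infty .
$$

Thus Assumptions 1–3 hold for $\|U_ix\|_\infty$ with constants $4L$ and $2\sigma$, and $\|Ug\|_1\le\frac32\|U_ig\|_1$.

The frame $B=I$ fits all these norms with $D=3\sqrt d$ and $\omega^2=4\ln(2d)$. Indeed, Jensen's inequality gives

$$
\mathbb E\|\xi\|_\infty^2\le4\ln\big(d\,\mathbb Ee^{\xi_1^2/4}\big)=4\ln(\sqrt2\,d).
$$

Theorem 3 therefore applies with $W=\mathcal O(d^4\ln^5d)$. Solving (2) for $\epsilon$ gives the stated rate.

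Finally, run the algorithm in a Haar-random orthonormal basis. This makes it rotation invariant, and it preserves the guarantee because the guarantee holds for every $U$. ∎

### A.6. Proof of Theorem 5

In both cases we construct a known matrix $\Phi$ in each mixing iteration, with $\|\Phi\|_{\rm op}\le1$. We also construct a fixed unknown vector $w$, with $\|w\|_2\le R$, such that $c^k=\Phi w$ satisfies (4).

In case (i), take $B=I$ and $\omega^2=d$. Let $\Phi$ map a $d\times d$ matrix $X$, viewed as a vector, to $Xg/(4D\delta)$. Its norm is at most one because $\|g\|_2\le4D\delta$ in a mixing iteration. Let $w=2DP$, whose Frobenius norm is at most $R$. Then $c^k=Pg/(2\delta)$, and the left side of (4) equals

$$
\frac{\|e\|_*^2-\|\nabla f\|_*^2}{4\delta}\le-\|\nabla f\|_*+\delta+\frac{\|e\|_*^2}{4\delta}.
$$

In case (ii), let column $l$ of $B$ equal $\operatorname{sign}(g_{[l]})$ on block $l$ and zero elsewhere. Then $\|Bz\|\le\|z\|_\infty$ and $\|g\|_*=\langle w,B^\top g\rangle$. Hence (3) holds with $D=R$ and $\omega^2=4\ln(2r)$. Take $\Phi=I$. The vector $w$ satisfies (5), so it satisfies (4) as in Appendix A.4.

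The learner runs projected online gradient descent, starting from zero, on the convex set

$$
\mathcal X=\{(\mu,\Sigma):\ \Sigma\succeq\mu\mu^\top,\ \operatorname{tr}\Sigma\le R^2\}.
$$

It proposes $(m,C)=(\Phi\mu,\Phi\Sigma\Phi^\top)$, which is admissible because $\|\Phi\|_{\rm op}\le1$. The losses are linear in $(\mu,\Sigma)$. By Lemma 9(iv), their gradients have mean squared norm at most $G^2=\mathcal O(r\Lambda^2R^2)$.

The comparator $(w,ww^\top)\in\mathcal X$ has squared norm at most $2R^4$. With step size $\lambda$, the standard regret bound [18] gives

$$
\mathbb E\,\mathrm{Reg}\le\frac{R^4}{\lambda}+\frac{\lambda nG^2}{2}.
$$

For $\lambda=\delta/G^2$, this is at most $n\delta$ once $n\ge2R^4G^2/\delta^2$, a threshold of order $\omega^2rR^6\ln^3R$. Substituting the parameters of each case into Theorem 2 completes the proof. ∎

### A.7. Proof of Corollary 6

Let

$$
h_j=\frac13\Big(\frac{L_j}{L}+\frac{\sigma_j}{\sigma}+\frac1d\Big),\qquad P=U^\top\operatorname{diag}(h)^{-1}U,
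$$

omitting the middle term if $\sigma=0$. Then $I\preceq P\preceq3dI$ and $\sum_jh_j\le1$.

In the norm of Theorem 5(i), the first-order Taylor remainder of $f$ is at most $\frac{3L}{2}\|y-x\|^2$ in absolute value. For a Hilbert norm, this implies Assumption 1 with constant $3L$. Assumption 3 holds with $\sqrt3\,\sigma$, since $\sum_j\sigma_j^2/h_j\le3\sigma^2$. By Cauchy–Schwarz, $\|Ug\|_1\le\|g\|_*$.

Apply Theorem 5(i) with $D=3\sqrt d$, in a Haar-random basis, and solve for $\epsilon$. ∎

### A.8. Proof of Theorem 7

We use the following extension theorem [21]. Suppose that finitely many points $y^k$, values $\phi_k$ and one vector $u$ satisfy

$$
|\phi_j-\phi_k-\langle u,y^j-y^k\rangle|\le\|y^j-y^k\|_2^2\quad\text{for all }j,k.
$$

Let $\psi(y)=\min_k\{\phi_k+\langle u,y-y^k\rangle+2\|y-y^k\|_2^2\}$, and let $G$ be the convex envelope of $\psi+2\|\cdot\|_2^2$, minus $2\|\cdot\|_2^2$. Then $G$ has a $4$-Lipschitz gradient, $G(y^k)=\phi_k$ and $\nabla G(y^k)=u$. The formula also shows that $G\ge\inf\psi$.

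By rescaling, assume $L=4(q+1)^2$ and $\Delta=2K/d$. Index coordinates from zero, let $e_0$ be the first basis vector, and put $\gamma=d^{-1/2}$. Answer every query with $\gamma e_0$. This determines $\theta^1,\dots,\theta^K$.

*Choosing the hidden directions.* Let $z$ be the difference of two of these points, with $z_0\ne0$. For each $l$, at most one sign $s_l$ satisfies $|z_0-s_lz_l|<|z_0|$. So at most one $s\in\{\pm1\}^q$ satisfies this for all $l=1,\dots,q$. There are fewer than $2^q$ pairs of points, so we can fix $s$ such that the map

$$
Tz=(\gamma z_0,\ z_0-s_1z_1,\ \dots,\ z_0-s_qz_q)
$$

satisfies $\|Tz\|_2\ge|z_0|$ for every difference $z$.

*Choosing the function.* Sort the numbers $\theta^k_0$, and call a gap between consecutive ones *short* if its length is at most $\gamma$. Let $\phi_k$ be $\gamma$ times the total length of the short gaps to the left of $\theta_0^k$. Then $0\le\phi_k\le K/d$.

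For $z=\theta^j-\theta^k$, the quantity $|\phi_j-\phi_k-\gamma z_0|$ is zero unless a long gap separates the two points. In that case $|z_0|>\gamma$, and the quantity is at most $\gamma|z_0|\le z_0^2\le\|Tz\|_2^2$.

The extension theorem therefore applies with $y^k=T\theta^k$ and $u=e_0$, and gives $G\ge-1/8$. The function $f=G\circ T$ has gradient $\gamma e_0$ at every $\theta^k$, and its gap is at most $K/d+1/8\le\Delta$.

*Choosing the basis.* Let $\mathcal S$ be the span of the vectors $e_0-s_le_l$. Their Gram matrix has norm $q+1$. The unit vector

$$
w=(1,s_1,\dots,s_q,0,\dots,0)/\sqrt{q+1}
$$

is orthogonal to $\mathcal S$. Choose $U$ to map $\mathcal S$ onto the span of $q$ coordinate axes, and to map $w$ to the constant unit vector on the other $d-q$ coordinates. With $\Pi_{\mathcal S}$ the projection onto $\mathcal S$, every $z$ satisfies

$$
\|Tz\|_2^2\le\frac{\|z\|_2^2}{d}+(q+1)\|\Pi_{\mathcal S}z\|_2^2\le\big(1+q(q+1)\big)\|Uz\|_\infty^2\le(q+1)^2\|Uz\|_\infty^2 .
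$$

Hence $f$ is $L$-smooth for $\|Ux\|_\infty$. Finally,

$$
\|U\nabla f(\theta^k)\|_1\ge\sqrt{d-q}\,\langle\gamma e_0,w\rangle\ge\frac1{\sqrt{2(q+1)}},
$$

which equals the claimed bound for these values of $L$ and $\Delta$. ∎

### A.9. Proof of Theorem 8

Let $e_1$ be the first basis vector and $w$ the constant unit vector on the other coordinates. Put

$$
u=\frac{w+e_1}{\sqrt2},\qquad \tilde u=\frac{w-e_1}{\sqrt2},\qquad \Pi=I-\tilde u\tilde u^\top,\qquad \tau=\min\Big\{\sqrt{2L\Delta},\ \frac\sigma2\sqrt{\frac dK}\Big\}.
$$

The convex quadratic

$$
F(x)=\frac{L}{2d}\|\Pi x\|_2^2-\frac{\tau}{\sqrt d}\langle u,x\rangle
$$

is $L$-smooth in $\ell_\infty$ and has gap $\tau^2/(2L)\le\Delta$. Let its oracle return

$$
\nabla F(x)+\tau\sqrt{2/d}\,(1-2K\beta)\,e_1,\qquad \beta\sim\operatorname{Bernoulli}\big(1/(2K)\big).
$$

This oracle is unbiased. Its noise lies on one coordinate and has variance at most $4K\tau^2/d\le\sigma^2$. Give the algorithm $f(\theta)=F(U\theta)$ and the rotated oracle, with $U$ Haar distributed.

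With probability at least $1/2$, all $K$ draws of $\beta$ are zero. On this event every answer equals

$$
U^\top\Big(\frac Ld\,\Pi U\theta-\frac{\tau}{\sqrt d}\,\tilde u\Big),
$$

which depends on $U$ only through $U^\top\tilde u$. Replacing $U$ by $(2\tilde u\tilde u^\top-I)U$ preserves Haar measure and $U^\top\tilde u$. It therefore leaves $\hat\theta$ unchanged and reverses the sign of $\Pi U\hat\theta$.

Since $U\nabla f(\hat\theta)=\frac Ld\Pi U\hat\theta-\frac\tau{\sqrt d}u$, the triangle inequality gives

$$
\mathbb E\|U\nabla f(\hat\theta)\|_1\ge\frac12\cdot\frac{\tau}{\sqrt d}\|u\|_1\ge\frac{\tau}{2\sqrt2}.
$$

Some fixed $U$ attains this average, which proves the theorem. ∎
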